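# A Characterization of Windy Postman Perfect Graphs and Grafts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An undirected graph is *windy postman perfect* if the flow, covering and odd-cut constraints describe its windy postman polyhedron. Even graphs and series-parallel graphs are known to have this property. We determine all graphs that have it. Call a partition of the vertices into four connected, pairwise adjacent parts *heavy* if no part is left by exactly four edges and no union of two parts is left by exactly five. We prove that a graph is windy postman perfect if and only if each of its blocks is even or has no heavy partition. It follows that these graphs can be recognized in linear time. We also treat arbitrary lower bounds and demands of prescribed parity: a connected graft is windy postman perfect if and only if it has no $K_4$ minor with two or four terminals. This extends the series-parallel theorem of Zaragoza Martínez (2005) and confirms his conjecture that there are exactly two excluded minors.

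**Keywords:** windy postman problem, integral polyhedra, grafts, $T$-joins, regular matroids

## 1 Preliminaries

Loops and parallel edges are allowed. For a graph $G=(V,E)$ and $X\subseteq V$, the *cut* $\delta(X)$ consists of the edges with exactly one end in $X$, and $d(X)=|\delta(X)|$. The graph is *even* if every $d(v)$ is even, and *series-parallel* if it has no $K_4$ minor. Loops and bridges count as blocks. A vertex set is *connected* if it induces a connected subgraph, and two disjoint sets are *adjacent* if an edge joins them. We write $\chi^F$ for the incidence vector of $F$, and $s(F)$ for $\sum_{e\in F}s_e$.

A *graft* is a pair $(G,T)$, where $T\subseteq V$ is a set of *terminals* of even size. A set $X\subseteq V$ is *odd* if $|X\cap T|$ is odd, and then $\delta(X)$ is a *$T$-cut*. Otherwise $X$ is *even*. A *$T$-join* is an edge set whose vertices of odd degree are exactly those of $T$. When no $T$ is mentioned, the terminals are the vertices of odd degree, so that $X$ is odd exactly when $d(X)$ is odd. When a connected set is contracted, the new vertex is a terminal if the set is odd. Minors of a connected graft are obtained by contractions and by edge deletions that keep it connected.

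A *$K_4$-partition* is a partition of $V$ into four connected, pairwise adjacent sets $V_1,\dots,V_4$. It is *odd* if all four parts are odd. It is *heavy* if

$$d(V_i)\ne4\quad\text{and}\quad d(V_i\cup V_j)\ne5\qquad\text{for all } i\neq j.$$

When the terminals are the vertices of odd degree, every odd $K_4$-partition is heavy. A $K_4$-partition of a contraction or a block of a connected graph gives a $K_4$-partition of that graph with the same cuts.

We use the following results.

**(F1)** (Edmonds and Johnson, 1973) If $s\ge0$ has weight at least 1 on every $T$-cut, then $s$ dominates a convex combination of incidence vectors of $T$-joins.

**(F2)** (Seymour, 1977a) In a connected graft with no odd $K_4$-partition, the minimum size of a $T$-join equals the maximum number of disjoint $T$-cuts.

**(F3)** (Hakimi, 1965) Let $\beta\in\mathbb Z^V$ satisfy $\beta(V)=0$, $\beta_v\equiv d(v)\pmod 2$ for all $v$, and $|\beta(X)|\le d(X)$ for all $X$. Then $G$ has an orientation with net outflow $\beta_v$ at each $v$.

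**(F4)** (Tutte, 1958; Seymour, 1977b; see Oxley, 2011) Each element of a connected binary matroid that is not regular lies in an $F_7$ or $F_7^*$ minor. A real representation of a binary matroid is unique up to row operations and column scaling.

**(F5)** (Lempel et al., 1967) If $u,v$ are distinct vertices of a block, its vertices can be ordered from $u$ to $v$ so that every proper initial segment and every proper final segment is connected.

## 2 The Windy Postman Problem

The windy postman problem, introduced by Minieka (1979), asks for a cheapest closed walk that uses every edge, when the two directions of an edge may have different costs. Guan (1984) showed that it is NP-hard.

Fix a reference orientation of $G$. Let $x_{e^+}$ and $x_{e^-}$ count the forward and backward traversals of $e$. Given $l\in\mathbb Z_+^E$ and $b\in\mathbb Z^V$ with $b(V)=0$, define the *flow* and the *slack* of $x$ by

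$$f_e=x_{e^+}-x_{e^-},\qquad s_e=x_{e^+}+x_{e^-}-l_e .$$

The pair $(l,b)$ is *valid* for $(G,T)$ if $T$ is the set of vertices $v$ for which $b_v+l(\delta(v))$ is odd. With this $T$, the polyhedron $O(G,l,b)$ is defined by

$$
\begin{aligned}
\text{net inflow of } f \text{ at } v&=b_v &&\text{for all } v\in V, &&(1)\\
s_e&\ge0 &&\text{for all } e\in E, &&(2)\\
s(\delta(X))&\ge1 &&\text{for all odd } X\subseteq V, &&(3)\\
x_{e^+},\,x_{e^-}&\ge0 &&\text{for all } e\in E. &&(4)
\end{aligned}
$$

Constraint (4) says that $|f_e|\le l_e+s_e$, and we call $e$ *saturated* if equality holds. The vector $x$ is integral exactly when $f$ and $s$ are integral and $f\equiv l+s\pmod2$. Hence, for an integral solution of (1), the edges of odd slack form a $T$-join.

A graph $G$ is *windy postman perfect* if $O(G)=O(G,\mathbf 1,0)$ is integral. A graft is *windy postman perfect* if $O(G,l,b)$ is integral for every valid pair. We shorten both terms to *perfect*. On perfect graphs the problem is solvable in polynomial time (Grötschel and Win, 1992).

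Win (1987, 1989) introduced perfect graphs and proved that even graphs and forests are perfect, while $K_4$ is not. His conjecture on series-parallel graphs was settled in the following stronger form.

**Theorem 1 (Zaragoza Martínez, 2005, 2008)** *The polyhedron $O(G,l,b)$ is integral for all $l$ and $b$ if and only if $G$ is series-parallel.*

To our knowledge, the largest class previously known to be perfect is the class $\mathcal F$ of Zaragoza Martínez (2005, Theorem 10). It is generated from even graphs, series-parallel graphs and $K_{3,3}$ by subdivision, contraction, deletion of two parallel edges, and gluing at a vertex. The same paper reports two excluded minors for perfect grafts and conjectures that there are no others. Corberán et al. (2006, 2012) found zigzag inequalities that strengthen $O(G)$, and described the integer hull for graphs with at most four vertices and ten edges.

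We give two characterizations. Theorem 5 proves the conjecture on grafts; it contains Theorem 1, and uses it in its proof. Our main result, Theorem 9, says that **a graph is perfect if and only if each of its blocks is even or has no heavy $K_4$-partition**. Its proof does not use Theorem 1.

The next lemma is in essence due to Win and Zaragoza Martínez. In a contraction, $l$ is restricted and $b$ is summed over each contracted set. A block is regarded as the contraction of all other edges.

**Lemma 2** *Let $G$ be connected and let $(l,b)$ be valid for $(G,T)$.*

1. *If $O(G,l,b)$ is integral, then so is the polyhedron of every contraction.*
2. *$O(G,l,b)$ is the Cartesian product of the polyhedra of the blocks.*
3. *If $T=\emptyset$, then $O(G,l,b)$ is integral.*

**Proof.** Deleting the two coordinates of a non-loop edge $e$ maps $O(G,l,b)$ onto the polyhedron of $G/e$. Indeed, any point of the latter lifts if we determine $f_e$ from (1) and take $s_e$ large. This proves part 1.

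The equations (1) separate over the blocks. Each $T$-cut is a disjoint union of cuts lying in single blocks, and one of these is a $T$-cut. This proves part 2.

For part 3, an extreme point has $l_e+s_e=\max\{l_e,|f_e|\}$. The edges with $|f_e|\ne l_e$ form a forest, since we could perturb $f$ in both directions along a cycle of them. For an edge $e$ of this forest, choose a cut meeting the forest only in $e$. Summing (1) over one side shows that $f_e$ is an integer congruent to $l_e$ modulo 2. So the point is integral. □

In particular, loops do not affect integrality, and we discard them when convenient.

## 3 Windy Postman Perfect Grafts

All our certificates of imperfection have the following form.

**Lemma 3** *Let $(\mathbf 1,b)$ be valid for $(G,T)$, and let $C$ be a cycle whose edges split into two nonempty $T$-joins $J_1,J_2$. Let $x$ satisfy (1) and (4), with $s=\frac12\chi^C$. Suppose that some cut $\delta(X)$ consists of saturated edges and contains exactly four edges of $C$. Suppose also that, among these four, those in $J_1$ carry flow out of $X$ and those in $J_2$ carry flow into $X$. Then $O(G,\mathbf 1,b)$ is not integral.*

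**Proof.** Since $s$ is the average of two $T$-joins, $x$ is feasible. Suppose it is a convex combination, with positive coefficients, of integral feasible points.

The slack $s'$ of each such point vanishes outside $C$, and its odd entries form $J_1$ or $J_2$. Thus $s'_g+s'_h\ge1$ for all $g\in J_1$ and $h\in J_2$. Equality holds on average, so it always holds, and $s'$ is $\chi^{J_1}$ or $\chi^{J_2}$. The edges of $\delta(X)$ remain saturated in the same directions. The net flow out of $X$ therefore differs from that of $x$ by $\pm2$, contradicting (1). □

Consider a graft with four pairwise adjacent vertices $v_1,\dots,v_4$ and no other vertices, where $T=V$ or $T=\{v_2,v_4\}$. Choose one edge for each pair of vertices, and let $R$ be the set of remaining edges. Let $C$ be the chosen cycle $v_1v_2v_3v_4$. A *standard flow* is defined as follows.

- The chosen edges $v_1v_3$ and $v_2v_4$ carry no flow.
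- If $T=V$, then $3/2$ units go around $C$. Otherwise, $3/2$ units go along each of the two paths of $C$ from $v_1$ to $v_3$.
- Each edge of $R$ carries one unit, in either direction.

Let $b$ be its net inflow. Then $b_v+d(v)$ is odd exactly for $v\in T$. Lemma 3 applies with $X=\{v_1,v_3\}$, so $O(G,\mathbf 1,b)$ is not integral. Such four-vertex points are not new: they are of the kind that zigzag inequalities were designed to cut off.

**Lemma 4** *Let $G$ be 2-connected, let $T\ne\emptyset$, and suppose that all parts of a $K_4$-partition are even. Then one part splits into adjacent connected odd sets $P,Q$ such that $P$ is adjacent to two of the other parts and $Q$ is adjacent to the third.*

**Proof.** Let $A$ be a part containing a terminal. Some block $K$ of $G[A]$ contains a $T$-cut of the graft $(G[A],T\cap A)$. For $v\in V(K)$, let $A_v$ be the vertex set of the component of $G[A]-E(K)$ containing $v$. Then some $A_v$ is odd.

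At least two of these sets, say $A_u$ and $A_w$, have neighbours outside $A$, because $G$ has no cut vertex. Order $V(K)$ from $u$ to $w$ as in (F5). Take the union of the sets $A_v$ up to and including the first odd one. Since $A$ is even, this splits $A$ into two connected odd sets, both with neighbours outside $A$.

Choose an edge from $A$ to each other part. If all three start in the same set, replace one by an edge from the other set. Let $P$ be the set in which two of them start. □

**Theorem 5** *For a connected graft $(G,T)$, the following are equivalent.*

1. *$(G,T)$ is perfect.*
2. *$O(G,\mathbf 1,b)$ is integral whenever $(\mathbf 1,b)$ is valid.*
3. *$(G,T)$ has no minor $(K_4,T')$ with $|T'|=2$ or $|T'|=4$.*
4. *Every block of $G$ is series-parallel or contains no $T$-cut.*

**Proof.** Clearly 1 implies 2. Statement 3 says that no $K_4$-partition has an odd part. If one does, contract its parts and let $b'$ be the net inflow of a standard flow. We can distribute $b'$ within the parts to obtain a pair $(\mathbf 1,b)$ valid for $(G,T)$. By Lemma 2, $O(G,\mathbf 1,b)$ is not integral. Thus 2 implies 3.

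If 4 fails, contract $G$ to an offending block. This block has terminals and a $K_4$-partition. If all parts are even, apply Lemma 4 and move $Q$ to the third part named there. In either case we have a $K_4$-partition with an odd part, so 3 fails.

Finally, 4 implies 1 by Lemma 2 and Theorem 1. □

Every proper minor of $K_4$ is series-parallel. Hence the two grafts in statement 3 are exactly the excluded minors.

## 4 Windy Postman Perfect Graphs

From now on $l=\mathbf 1$, $b=0$, and the terminals are the vertices of odd degree. We can no longer choose $b$ to balance a standard flow, and the sizes of the cuts become relevant.

**Lemma 6** *Let $G$ be 2-connected and not even. If $G$ has a heavy $K_4$-partition, then it has an imperfect contraction with at most five vertices.*

**Proof.** There are three cases, according to the number of odd parts.

**Four odd parts.** Contract the parts. In the definition of a standard flow, $R$ is an even graph. An Eulerian orientation of $R$ gives $b=0$.

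**Two odd parts.** Contract the parts, with $v_2,v_4$ odd. To obtain $b=0$, we must orient $R$ with net outflow $3$ at $v_3$, $-3$ at $v_1$, and $0$ elsewhere. The parities are correct. Heaviness gives

$$d(v_1),\,d(v_3)\ge6,\qquad d(\{v_1,v_2\}),\,d(\{v_1,v_4\})\ge7 .$$

So every cut separating $v_1$ from $v_3$ contains at least three edges of $R$, and (F3) applies.

**No odd part.** Each part is left by at least six edges. Apply Lemma 4 and contract to five vertices $p,q,u,v,w$. Here $p,q$ are odd, $d(u),d(v),d(w)\ge6$, and we can choose edges

$$pq,\ qu,\ pv,\ pw,\ uv,\ uw,\ vw .$$

Let $R$ be the set of other edges. The $R$-degrees of $u,v,w$ are odd and at least 3. That of $q$ is odd, and that of $p$ is even.

If the partition $\{p\},\{q,u\},\{v\},\{w\}$ is heavy, the preceding case applies. Otherwise, by the symmetry between $v$ and $w$, we may assume $d(\{p,v\})=5$. Thus exactly one edge $g\in R$ joins $\{p,v\}$ to $\{q,u,w\}$.

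Suppose first that $g$ is incident with $u$ and that $q$ is adjacent to $w$. Consider the $K_4$-partition $\{q\},\{p,v\},\{u\},\{w\}$.

- The cut $\delta(\{q,u\})$ contains three chosen edges, the edge $g$, and all edges of $R$ at $w$.
- The cut $\delta(\{q,w\})$ contains five chosen edges and all edges of $R-g$ at $u$.

Both have at least seven edges. So this partition is heavy and has two odd parts, and again the preceding case applies.

Otherwise, we claim that $R$ has an orientation with net outflows

$$\beta_p=2,\quad\beta_q=1,\quad\beta_w=3,\quad\beta_u=\beta_v=-3 .$$

Direct $g$ into $\{p,v\}$, and apply (F3) separately to the parts of $R-g$ on $\{p,v\}$ and on $\{q,u,w\}$. Sums and parities are correct, and only cuts around single vertices need checking. The conditions at $v$ and $w$ follow from their degrees. The condition at $p$ is the same as at $v$, and the one at $q$ follows from parity.

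The condition at $u$ also follows from its degree, unless $g$ is incident with $u$. In that event we need four edges of $R-g$ at $u$. But then $q$ is not adjacent to $w$, so at least three edges of $R$ join $w$ to $u$. The degree of $u$ in $R-g$ is even, hence at least four. This proves the claim.

Send one unit along each oriented edge of $R$. Send $3/2$ units on each of $u\to q$, $u\to w$, $v\to p$ and $v\to w$, send $1/2$ on $q\to p$, and send nothing on $pw$ and $uv$. This is a circulation. Lemma 3 applies to the cycle $pquwv$, with $J_2=\{pq\}$ and $X=\{u,v\}$. □

For the converse we need an algebraic consequence of excluding odd $K_4$-partitions. We begin with a decomposition.

**Lemma 7** *Let $K$ be a connected graph with no odd $K_4$-partition. Suppose $V(K)$ is partitioned into connected sets $N_1,N_2,M_1,M_2,M_3$, where each $M_i$ is odd and adjacent to both $N_1$ and $N_2$. Then $K$ is the union of edge-disjoint subgraphs $K_1,K_2$, each with at least three vertices, that share exactly two vertices $n_1,n_2$ and have the following property.*

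*For each $i$ and either parity, $V(K_i)$ splits into two sets, connected in $K_i$ and containing $n_1$ and $n_2$ respectively, that are joined by a positive number of edges of $K_i$ of that parity.*

**Proof.** Given $n_1,n_2$, a *chain* is a nonempty sequence of disjoint connected odd sets in which consecutive sets are adjacent, the first is adjacent to $n_1$, and the last is adjacent to $n_2$. A *spare set* is a connected set adjacent to $n_1$ or $n_2$.

For $j=1,2$, take a spanning tree of $K[N_j]$ and one edge from $N_j$ to each $M_i$. Let $n_j$ be the median in the tree of the three ends of these edges. After deleting $n_j$, the components of the tree containing these ends are distinct. Add each such component to the corresponding $M_i$ if it is even, and put it before or after $M_i$ in a chain if it is odd. This partitions $V(K)\setminus\{n_1,n_2\}$ into three chains and some spare sets. Choose such a partition with as few spare sets as possible.

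No spare set $D$ is adjacent to a chain. If it were and $D$ were even, we could add it to a member of the chain. If $D$ were odd, say adjacent to $n_1$, let $Y$ be the union of the chain. We could then replace the chain by $(D,Y)$ if $Y$ is odd, and by $(D\cup Y)$ if $Y$ is even.

No two chains are adjacent either. Suppose that members $Y,Y'$ of two chains are adjacent. Assign the earlier members of these chains to $n_1$, the later members to $n_2$, and each spare set to a neighbour in $\{n_1,n_2\}$. Assign the third chain to $n_2$, except that its first member goes to $n_1$ if this is needed to make the class of $n_1$ odd. The two classes, together with $Y$ and $Y'$, form an odd $K_4$-partition, a contradiction.

Let $K_1$ consist of the edges with an end in the first chain, and let $K_2$ consist of the remaining edges. Each $K_i$ contains a chain, so the same assignment splits $V(K_i)$ into two adjacent connected sets. Moving the first member of that chain from one side to the other changes the parity of the number of edges between them. □

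The next proof obtains flows from the regularity of an auxiliary matroid. This use of Tutte's theorem follows Gerards (1990, 1994). For the related question of unimodularity of two-commodity flows, see Truemper and Soun (1979).

**Lemma 8** *Let $r_1,r_2,r_3\in\mathbb R^2$ be nonzero with sum zero. Let $K$ be an oriented graph with at least one edge. Suppose its edges are coloured $1,2,3$ so that, at each vertex, the three colour degrees have the same parity. If no component of $K$ has an odd $K_4$-partition, then there is a nonzero circulation $q:E(K)\to\mathbb R^2$ with $q_g\in\mathbb Rr_i$ for every edge $g$ of colour $i$.*

**Proof.** Identify the colours with the nonzero elements of $\mathbb Z_2^2$. The parity condition says that they sum to zero on every cut. We use induction on the number of vertices. The hypotheses pass to blocks, so assume that $K$ is a block.

Let $U$ be the set of vertices of odd degree. Each colour class is a $U$-join. If $U=\emptyset$, there is a monochromatic cycle and we are done. Otherwise, let $M$ be the binary matroid represented by the incidence matrix of $K$ with an additional column $t=\chi^U$. This matroid is connected.

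**Regular case.** Suppose $M$ is regular. By (F4), it has a real representation consisting of the directed incidence matrix of $K$ and a column $\beta\ne0$. Each colour class spans $t$. So for each $i$ there is a real flow $\varphi^i$, supported on colour $i$, with net inflow $\beta$. Then $q=\sum_i\varphi^i r_i$ is the required circulation.

**Nonregular case.** By (F4), $t$ lies in an $F_7$ or $F_7^*$ minor. Obtain it by contracting an independent set and deleting a coindependent set. It is then the matroid of a connected minor of the graft $(K,U)$.

Since $F_7\setminus t=M(K_4)$, an $F_7$ minor would be $K_4$ with four terminals, which is excluded. Since $F_7^*\setminus t=M(K_{2,3})$, the graph of the minor is $K_{2,3}$. Its three vertices of degree two are terminals, because $F_7^*$ has no cocircuit of size at most two. Thus Lemma 7 applies.

Let $\gamma$ be the sum of the colours of the edges of $K_1$ at $n_1$. We get the same sum using $n_2$, $K_2$, or both. Form $K_i'$ from $K_i$ by adding an edge from $n_1$ to $n_2$ of colour $\gamma$ if $\gamma\ne0$, and nothing otherwise. Each $K_i'$ is connected and satisfies the parity condition.

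Suppose $K_1'$ has an odd $K_4$-partition. Split $V(K_2)$ as in Lemma 7, with an odd number of joining edges exactly when $\gamma\ne0$. Replacing $n_1,n_2$ by these two sets gives an odd $K_4$-partition of $K$. So $K_1'$ has none, and likewise $K_2'$ has none.

By induction, both graphs have nonzero circulations of the required kind. If either circulation uses only edges of $K$, we are done. Otherwise, scale them to have opposite values on the new edge and add them. □

We can now prove the main result.

**Theorem 9** *A graph is windy postman perfect if and only if each of its blocks is even or has no heavy $K_4$-partition.*

**Proof.** Components can be treated separately. Necessity follows from Lemmas 2 and 6. For sufficiency, by Lemma 2 it is enough to prove that a connected graph without a heavy $K_4$-partition is perfect.

Let $G$ be a counterexample with the fewest edges. It has no loops, and every $G/e$ is perfect. Here edges parallel to $e$ are kept as loops. Let $x$ be a fractional extreme point of $O(G)$, with flow $f$ and slack $s$. Write $x/e$ for its projection to $O(G/e)$, and put

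$$E_+=\{e:s_e>0\},\qquad H=\{e:0<s_e<1\}.$$

An odd set $X$ is *tight* if $s(\delta(X))=1$. We then call $\delta(X)\cap E_+$ a *tight cut*. A tight cut is either a single edge of slack 1 or a subset of $H$.

We will show that $x$ lies between two integral vectors, each violating the constraints at only one edge. Their difference, with Lemma 8, gives an odd $K_4$-partition of an auxiliary graph. Their sum, taken modulo 3, shows that this partition is heavy in $G$.

**Step 1.** *Every edge of $E_+$ lies in a tight cut. The set $H$ is nonempty and is not itself a tight cut.*

Suppose $e\in E_+$ lies in no tight cut. Then $e$ is saturated, since otherwise we could perturb $s_e$. Every solution of the constraints tight at $x/e$ lifts to a solution of those tight at $x$: determine $f_e$ from (1), and keep the zero coordinate of $e$ at zero. Hence $x/e$ is extreme, and so integral. But then $x$ is integral, a contradiction.

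By (F1), it follows that $s$ equals a convex combination of $T$-joins, each meeting every tight cut exactly once. If $H=\emptyset$, then $s$ is itself a $T$-join. In that case $x$ is an extreme point of $O(G,\mathbf 1+s,0)\subseteq O(G)$, which is integral by Lemma 2(3). Thus $H\ne\emptyset$.

Suppose $H$ is a tight cut, and let $B=E_+\setminus H$. Then $B+g$ is a $T$-join for every $g\in H$, so the edges of $H$ are parallel. For distinct $g,h\in H$, consider increasing $s_g$ and decreasing $s_h$ by the same small amount. We can adjust $f_g$ and $f_h$ to preserve all tight constraints unless $g$ and $h$ are saturated in opposite directions. So $H$ consists of exactly two such edges $g,h$, and their net flow is $2s_g-1$.

No path of unsaturated edges joins their ends, since it could compensate for the perturbation. Hence some cut containing $g$ and $h$ has only saturated edges. Because $B+g$ is a $T$-join, the sum of $1+s_e$ over the other edges of this cut is odd. Flow conservation makes $2s_g-1$ an odd integer, contradicting $0<s_g<1$.

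Call $e\in E_+$ *safe* if it lies in exactly one member of some family $\mathcal C$ of tight cuts whose incidence vectors span those of all tight cuts. Every edge of slack 1 is safe. Let $A_e$ be the affine space defined by the constraints tight at $x$, omitting (4) for $e$. At most one equation is omitted, so $\dim A_e\le1$.

**Step 2.** *If $e$ is safe, then $e$ is saturated and $A_e$ is a line. If, moreover, some tight cut contained in $H$ avoids $e$, then*

$$x=\lambda x^1+(1-\lambda)x^2,\qquad 0<\lambda<1,\tag{5}$$

*where $x^1,x^2\in A_e$ are integral and $x^1/e,\,x^2/e\in O(G/e)$. Every such cut consists of two edges, with slacks $\lambda$ and $1-\lambda$.*

Let $\Phi$ be the smallest face of $O(G/e)$ containing $x/e$. Lift a point of $\Phi$ by determining $f_e$ from (1), and $s_e$ from the unique member of $\mathcal C$ containing $e$. The other members of $\mathcal C$ come from cuts of $G/e$, so the lift lies in $A_e$. This map is affine and injective, and it sends $x/e$ to $x$.

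It also preserves integrality. To see this, let $\delta(X)$ be the cut used to determine $s_e$. For the lifted point, the sum of $1+s_g$ over this cut is $d(X)+1$, which is even, and the net flow across it is zero. The congruences $f_g\equiv1+s_g\pmod 2$ for $g\ne e$ therefore imply the one for $e$.

Since $\Phi$ is integral and $x$ is not, $\Phi$ is a segment or a half-line with $x/e$ in its relative interior. Thus $A_e$ is a line and $e$ is saturated.

Let $C\subseteq H$ be a tight cut avoiding $e$. On $\Phi$, the slacks in $C$ are nonnegative and sum to 1. At an end of $\Phi$ they form a unit vector, while at $x/e$ they are fractional. So $\Phi$ is a segment whose ends give two different unit vectors. The lifts of these ends are $x^1$ and $x^2$.

**Step 3.** *There is a safe edge.*

Every component of $(V,E_+)$ has an even vertex set, by (3). Let $K$ be a component with an edge, and let $W=V(K)$. Each tight cut lies in a single component and is the cut of a tight subset of that component. If $X\subseteq W$ is tight, then $X$ and $W\setminus X$ are connected in $K$. Otherwise one of their components would be an odd set whose cut has slack less than 1.

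If $|W|=2$, then $K$ contains only one tight cut, and its edges are safe. Otherwise there is a tight subset of $W$ with at least two vertices. Choose an inclusion-minimal one, $X$.

Let $\mathcal C$ consist of the tight cuts containing no edge of $K[X]$, together with the cuts of the tight vertices of $X$. We check by the usual uncrossing that $\mathcal C$ spans. Given a tight $Y\subseteq W$, replace it by $W\setminus Y$ if necessary to make $X\cap Y$ odd. Submodularity shows that $X\cap Y$ and $X\cup Y$ are tight, and that on $E_+$,

$$\chi^{\delta(Y)}=\chi^{\delta(X\cap Y)}+\chi^{\delta(X\cup Y)}-\chi^{\delta(X)} .$$

By minimality, $X\cap Y$ is $X$ or a single vertex. So all three cuts on the right belong to $\mathcal C$.

If some $v\in X$ is not tight, an edge of $K[X]$ at $v$ lies in at most one member of $\mathcal C$. By Step 1 it lies in exactly one, so it is safe.

Suppose instead that all vertices of $X$ are tight. Contract $W\setminus X$ in $K$ and discard loops, obtaining a graft $K'$ with $n'$ vertices. All its vertices are terminals, and its total slack is $n'/2$. It has no odd $K_4$-partition, since we could extend one to $G$ by successively attaching the other components of $(V,E_+)$ to adjacent parts.

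Every $T$-join of $K'$ has at least $n'/2$ edges. By (F2), $K'$ has $n'/2$ disjoint $T$-cuts. Each has slack at least 1, so they partition $E(K')$. Hence $K'$ is bipartite.

The vertex cuts of a bipartite graph satisfy a linear relation with all coefficients $\pm1$. We may therefore remove the cut of one vertex $v\in X$ from $\mathcal C$ without changing the span. An edge of $K[X]$ at $v$ is now seen to be safe.

Call a safe edge $e\in H$ a *pivot* if it has a representation (5) in which the slacks $s^1_e$ and $s^2_e$ are also nonnegative.

**Step 4.** *There are at least two pivots.*

Suppose first that $\{g,h\}$ and $\{g,h'\}$ are distinct tight cuts. Then $s_h=s_{h'}$. For any tight cut $C$ containing $h$, the set $C'=C\triangle\{h,h'\}$ is the restriction of a $T$-cut to $E_+$. If $h'\in C$, its slack would be less than 1. So $C'$ is a tight cut avoiding $h$, and

$$\chi^C=\chi^{C'}+\chi^{\{g,h\}}-\chi^{\{g,h'\}} .$$

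Thus $\{g,h\}$ and the tight cuts avoiding $h$ form a spanning family, and $h$ is safe. Step 2 gives (5), with $s^i_h=s^i_{h'}\ge0$. Hence $h$ is a pivot, and by symmetry so is $h'$.

Now suppose that the two-element tight cuts are pairwise disjoint. Take a safe edge, a family $\mathcal C$ witnessing this, and the member $C_0$ containing the edge. By Step 2, every other member has at most two elements. The family covers $E_+$, so by Step 1 at least two members lie in $H$.

Choose a two-element member $C_1\ne C_0$. It has an edge outside $C_0$, and this edge is safe. Applying Step 2 to it gives $|C_0|\le2$. Consequently the members of $\mathcal C$ are pairwise disjoint, and all edges of $E_+$ are safe.

Choose $e\in H$ with largest slack. Step 2 gives (5), with $\lambda\le s_e$ and $1-\lambda\le s_e$. Since $e$ lies in a tight cut, the integers $s_e^1,s_e^2$ are at most 1. If one were negative, then $s_e<\max\{\lambda,1-\lambda\}$, a contradiction. So $e$ is a pivot and $s_e\in\{\lambda,1-\lambda\}$. Another two-element member of $\mathcal C$ contains an edge with the same slack, and that edge is also a pivot.

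Fix a pivot $e$ and its representation (5). By Step 1, $s^1$ and $s^2$ are $0/1$ vectors. Hence they are $T$-joins, and their symmetric difference $H$ is an even graph. Choose the reference orientation to be Eulerian on $H$.

Let $N$ be the set of unsaturated edges of $H$, and let $Z$ be the set of unsaturated edges of slack 0. By Step 2, every edge outside $H\cup Z$ is saturated, and $e\notin N$. For $g\ne e$, the flows of $x^1,x^2$ satisfy:

| edge $g$ | flows |
|---|---|
| $g\in Z$ | $\{f^1_g,f^2_g\}=\{1,-1\}$ |
| $g\in H\setminus N$ | $\{f^1_g,f^2_g\}=\{1,2\}$ or $\{-1,-2\}$ |
| $g\notin H\cup Z$ | $f^1_g=f^2_g\in\{\pm1,\pm2\}$ |

Let $G^*$ be obtained from $(V,H\cup Z)$ by contracting $N$.

**Step 5.** *Some component of $G^*$ has an odd $K_4$-partition, with parity measured by the degrees in $G^*$.*

Define $\pi_g=(f^1_g-f^2_g,\ \chi^H_g)$. This is a circulation supported on $H\cup Z$, with values in the lattice $\Lambda=\{(a,c)\in\mathbb Z^2:a\equiv c\pmod 2\}$. The three nonzero classes of $\Lambda/2\Lambda$ are represented by

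$$r_1=(1,1),\qquad r_2=(1,-1),\qquad r_3=(-2,0).$$

Colour each edge $g$ of $G^*$ by the class of $\pi_g$, which is nonzero. This colouring satisfies the parity condition of Lemma 8. By the table, each $g\ne e$ of colour $i$ has $\pi_g=\pm r_i$.

On the other hand, $\pi_e=(m,1)$ with $|m|\ge3$. Indeed, suppose without loss of generality that $x_{e^-}=0$. Neither $x^1_{e^-}$ nor $x^2_{e^-}$ is zero, since $x$ is the only solution of its tight constraints. They are therefore integers of opposite signs, and

$$m=\pm1-2(x^1_{e^-}-x^2_{e^-}).$$

If Step 5 fails, Lemma 8 gives a nonzero circulation on $G^*$. Extend it along $N$, and by zero elsewhere, to a circulation $q=(\varphi,\psi)$ on $G$. Note that $\psi$ is supported on $H$. Consider the direction that changes flows by $\varphi_g$ and slacks by $(s^1_g-s^2_g)\psi_g$.

This direction preserves (1). On each edge of $G^*$ other than $e$, it is a multiple of $x^1-x^2$. It vanishes outside $H\cup Z$, and no constraint (2) or (4) is tight on $N$. So it preserves the tight constraints (2) and (4), except possibly (4) on $e$.

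It also preserves the tight constraints (3). A tight cut that meets $H$ consists of two edges with opposite values of $s^1-s^2$. One enters and one leaves in the Eulerian orientation, so they have the same value of $\psi$.

The direction is thus parallel to $A_e$, and hence $q$ is a nonzero multiple of $\pi$. This is impossible, because $q_e$ is a multiple of some $r_i$ and $(m,1)$ is not.

Undo the contraction of $N$. Successively attach the other components of $(V,H\cup Z)$ to adjacent parts. We obtain a $K_4$-partition of $G$ with three properties:

- no edge of $N$ joins different parts;
- every two parts are joined by an edge of $H\cup Z$;
- each part is left by an odd number of edges of $H\cup Z$.

**Step 6.** *This partition is heavy.*

Suppose not. Let $D$ be a cut of size four around one part, or of size five around two parts. By the properties above, $D$ has exactly one edge outside $H\cup Z$. Its remaining three or four edges join distinct pairs of parts.

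Consider the circulation $f^1+f^2$ modulo 3. By the table, it is nonzero on the edge of $D$ outside $H\cup Z$, and zero on every edge of $D\cap(H\cup Z)$ other than $e$. Hence $e\in D$ and $f^1_e+f^2_e\not\equiv0\pmod3$. It follows that $\lambda\ne\frac12$, since otherwise $f^1_e+f^2_e=2f_e=\pm3$.

Let $e'$ be another pivot. The sets $H,Z,N$ depend only on $x$, so the same argument gives $e'\in D$. The coefficients in the representation for $e'$ are again $s_e$ and $1-s_e$. We may therefore write it as

$$x=\lambda\tilde x^1+(1-\lambda)\tilde x^2 .$$

Since $\lambda\ne\frac12$, the table shows that $f_g$ and $\lambda$ determine $f^1_g$ for every $g\notin N+e$. Thus $f^1-\tilde f^1$ is a circulation supported on $N\cup\{e,e'\}$.

This circulation is nonzero on $e$. Indeed, $s^1_e=\tilde s^1_e$, since both are determined by $s_e$ and $\lambda$. The coordinate of $e$ that vanishes in $x$ vanishes in $\tilde x^1$, but not in $x^1$.

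No edge of $N$ joins different parts, so $e$ and $e'$ must join the same two parts. This contradicts the description of $D$.

We have found a heavy $K_4$-partition of $G$, contrary to its choice. □

## 5 Conclusions

Theorem 9 and Lemma 6 show that imperfection always has a small witness.

**Corollary 10** *A connected graph is perfect if and only if all its contractions with at most five vertices are perfect.*

The number five cannot be reduced. Take single edges $pq,pw,uv$, double edges $qu,vw$, and triple edges $pv,uw$. This graph is 2-connected and not even. The partition $\{p,q\},\{u\},\{v\},\{w\}$ is heavy, so the graph is imperfect. Contracting $pq$ gives an even graph. Contracting $qu$ gives a four-vertex graph with $d(\{p,v\})=5$. Contracting any other edge gives a series-parallel graph. So all proper contractions are perfect.

**Corollary 11** *Windy postman perfect graphs can be recognized in linear time.*

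**Proof.** Find the blocks and discard the even ones. A connected graph that has $K_4$ with all edges doubled as a minor has a heavy $K_4$-partition. This minor is planar, so graphs without it have treewidth at most some constant $k$ (Robertson and Seymour, 1986).

For each remaining block, the algorithm of Bodlaender (1996) either finds a tree-decomposition of width at most $k$ or shows that none exists. In the latter case we reject. In the former, we test for a heavy $K_4$-partition by the theorem of Courcelle (1990), since this property is expressible in monadic second-order logic with edge quantifiers. All these steps take linear time. □

Theorem 9 explains why $K_{3,3}$ is perfect: each of its $K_4$-partitions has a part consisting of two adjacent vertices, and four edges leave that part.

It also gives new perfect graphs. Start with three vertices and any edges among them. Add any number of vertices of degree four, each adjacent to those three and to no others. In every $K_4$-partition some part is a single added vertex, so the graph is perfect. This family contains infinitely many 3-connected graphs that are not even. All sufficiently large ones lie outside $\mathcal F$, because every block of a graph in $\mathcal F$ is even, is series-parallel, or has a cycle space of dimension at most four.

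Theorem 9 concerns unit lower bounds and zero demands, and Theorem 5 concerns all pairs of a given parity. We leave open the characterization of the individual triples $(G,l,b)$ for which $O(G,l,b)$ is integral.
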